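\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\mb}{\bar m}
\newcommand{\vb}{\bar v}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ps}[2]{\langle #1,#2\rangle}

\title{The exact detection boundary for sequential testing by betting\\ against vanishing means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We test whether bounded random vectors are martingale differences, against the alternatives of Durand and Wintenberger: the averaged conditional mean has norm at least $m_n$ and the averaged conditional second moment is at most $v_n$. Their guarantees need $nm_n^2/v_n$ to be at least of order $\log n$, and known confidence sequences lower this to $\log\log n$. We show that the true threshold, in every dimension $d\ge2$, is the constant $4$. For regular sequences we give an exact integral test. When the series diverges, one explicit betting strategy, which knows neither $(m_n)$ nor $(v_n)$, has power one. When it converges, no sequential test has worst-case power above its level. In dimension one the threshold is $0$. Our bounds are non-asymptotic and dimension-free. For polynomial alternatives above the boundary with $m_n=o(v_n)$, the same strategy attains the optimal constants in the growth rate and in the expected rejection time.
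\end{abstract}

\section{Introduction}
A sequential test of a null hypothesis $\cH_0$ is a stopping time $\tau$ of the observations, at which $\cH_0$ is rejected. It has level $\alpha$ if $\PP(\tau<\infty)\le\alpha$ for every law in $\cH_0$. It has power one against an alternative if $\PP(\tau<\infty)=1$ for every law in that alternative. A test supermartingale is a nonnegative process $(W_n)$, started at $1$, that is a supermartingale under every null law. By Ville's inequality,
\[
\tau_\alpha:=\inf\{n:W_n\ge1/\alpha\}
\]
then has level $\alpha$. We ask how fast a mean may vanish while remaining detectable, and how long detection takes.

\subsection{Related works}
Betting tests for bounded means are developed in \cite{WR,SR}. Their power against i.i.d.\ alternatives is well understood; see \cite{WSJ,ARR} for optimal growth rates and rejection times, and \cite{AMZ} for multivariate bets. Forr\'e \cite{Fo} bounds the type-II error without independence, starting from assumptions on the increments of the log-wealth.

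The closest work is that of Durand and Wintenberger \cite{DW}, whose hypotheses we adopt. Their Theorem~2.8 concerns the Capital martingale $\prod_t(1+\ps{\gamma_t}{X_t})$, with the alternative measured in the supremum norm. For observations in the unit ball it gives the lower bound
\begin{equation}\label{eq:DW}
u_n^{\rm DW}=\max_{0\le\epsilon\le1/2}\{\epsilon nm_n-4\epsilon^2nv_n\}-2\log(2dn^2)-r_n
\end{equation}
on $\log W_n$, where $r_n=d(7.2+4.5\log n)$ for Online Newton Step. Their Euclidean results, Theorems~2.7 and~2.9, are dimension-free but need $m_n\gtrsim\sqrt{\log(n)/n}$. Their lower bounds apply to particular families of supermartingales. The dimension-free confidence sequences of Martinez-Taboada and Ramdas \cite{MR} give power one once $nm_n^2/v_n$ exceeds a large multiple of $\log\log(nv_n)$. We know of no guarantee below this order for $d\ge2$, and of no matching lower bound for all tests.

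Several of our tools have precedents. Kumon and Takemura \cite{KT} bet a fixed fraction of the running mean; we analyse a self-normalized vector version by the usual follow-the-leader argument. Our lower bound uses tangential and radial motion, which appear in the martingale control problem of Cox and Robinson \cite{CR}. It also uses a finite-state form of the reversibility behind Burke's theorem \cite{Bu}. The idea that a drift can be invisible in a smaller filtration is classical; see for instance \cite{RSW}. The scalar case is close to Kakutani's dichotomy \cite{Ka}.

\subsection{Deriving power guarantees}
We use Lemma~1.1 of \cite{DW} in the following form. If $(u_n)$ is deterministic and $\varrho':=\sum_n\PP(\log W_n<u_n)<\infty$, then almost surely $\log W_n\ge u_n$ for large $n$, and
\begin{equation}\label{eq:aleph}
\E[\tau_\alpha]\le\varrho'+\inf\Big\{n\ge1:\inf_{k\ge n}u_k\ge\log(1/\alpha)\Big\}.
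\end{equation}
In \cite{DW}, $u_n$ comes from a regret bound against the best constant bet, which uses the alternative at time $n$ only. We use it at all earlier times as well.

The reason for the threshold is as follows. The cumulated drift is the observed sum minus a martingale noise. A martingale with increments in the unit ball may exceed $c\sqrt n$ in norm infinitely often, but for $c>1$ it cannot do so on average over logarithmic time. The noise can therefore absorb a persistent drift of size $\sqrt n$, and a sum that looks null can absorb another $\sqrt n$. We show that both can happen at once in the plane, and that any excess over $2\sqrt n$ that is non-summable on the logarithmic scale can be turned into wealth.

Section~\ref{sec:main} contains the main results. Section~\ref{sec:ext} treats dimension one and the supremum norm. Proofs are in the appendices.

\section{Bounded mean hypothesis testing}\label{sec:main}
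Let $(X_t)_{t\ge1}$ be adapted to a filtration $(\mathcal F_t)$ and take values in the Euclidean unit ball of $\mathbb R^d$. Any other known bound reduces to this one by scaling. We allow $d=\infty$, meaning a separable Hilbert space. Write $\E_{t-1}=\E[\,\cdot\mid\mathcal F_{t-1}]$, $\Delta Y_t=Y_t-Y_{t-1}$, and
\[
S_n=\sum_{t\le n}X_t,\qquad A_n=\sum_{t\le n}\E_{t-1}X_t,\qquad M_n=S_n-A_n,\qquad V_n=\sum_{t\le n}\E_{t-1}\norm{X_t}^2 .
\]
Given sequences $m_n\ge0$ and $v_n>0$, put $\mb_n=nm_n$, $\vb_n=nv_n$, $\mb_0=\vb_0=0$, and
\[
G_n=\{\norm{A_n}\ge\mb_n,\ V_n\le\vb_n\}.
\]
The hypotheses are
\[
\cH_0:\ \E_{t-1}X_t=0\text{ a.s.\ for all }t,\qquad\qquad
\cH_2:\ \varrho:=\sum_{n\ge1}\PP(G_n^c)<\infty .
\]
Here $\cH_2$ is the alternative $\cH_{2,2}$ of \cite{DW}, and $v_n=1$ gives their first-order alternative $\cH_1$. The boundary is expressed through
\[
R_n:=\frac{nm_n^2}{v_n}=\frac{\mb_n^2}{\vb_n},\qquad\qquad
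\Sigma:=\sum_{n\ge1}(R_n-4)_+\frac{\Delta\vb_n}{\vb_n}.
\]
The integral test needs some regularity, which we assume only where stated.

\begin{assumption}\label{ass}
The sequence $(\mb_n)$ is nondecreasing, $0\le\Delta\vb_n\le1$, $\vb_n\to\infty$, and $(R_n)$ is monotone.
\end{assumption}

Our running example is
\begin{equation}\label{eq:poly}
m_n=mn^{-a},\qquad v_n=vn^{-2b},\qquad m>0,\quad 0<v\le1,\quad 0\le b<1/2 .
\end{equation}
When $2b<a<b+1/2$ we set
\[
s=1-2(a-b),\qquad \Lambda=\frac{(1-a)^2}{2(1-2b)s}\,\frac{m^2}{v},\qquad N_\alpha=\Big(\frac{\log(1/\alpha)}{\Lambda}\Big)^{1/s}.
\]

\subsection{Definition of the test martingales}
For $q\ge1$ let $Q_t=q+\sum_{i\le t}\norm{X_i}^2$. We combine two kinds of Capital processes $\prod_{t\le n}(1+\ps{\gamma_t}{X_t})$.

\paragraph{Rational bets.} The process $W^{\rm R}$ uses $q=2$ and
\begin{equation}\label{eq:rational}
\gamma_t=\frac{2S_{t-1}}{3Q_{t-1}+\norm{S_{t-1}}^2}.
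\end{equation}

\paragraph{Fractional bets.} For $0<\lambda\le\kappa\le1-\lambda$, the process $W^{\rm F}(\lambda,\kappa,q)$ uses $\gamma_t=\Pi_\lambda(\kappa S_{t-1}/Q_{t-1})$. Here $\Pi_\lambda$ is the projection on the centred ball of radius $\lambda$.

\medskip
From now on $\tau_\alpha$ is the rejection time of the mixture
\begin{equation}\label{eq:W}
W_n=\frac12W_n^{\rm R}+\frac12\sum_{i\ge1}\sum_{l=1}^{2^i-1}\sum_{j\ge0}
\frac{W_n^{\rm F}(2^{-i},l2^{-i},2^j)}{2^i(2^i-1)(j+1)(j+2)} .
\end{equation}

\begin{proposition}
The process $W$ is a Capital process with predictable bets of norm at most $1/2$. Hence it is a test martingale for $\cH_0$.
\end{proposition}
\begin{proof}
The bet \eqref{eq:rational} has norm at most $(3Q_{t-1})^{-1/2}<1/2$, and the fractional bets have norm at most $\lambda\le1/2$. The weights in \eqref{eq:W} sum to one, so the bet of $W$ is a wealth-weighted average of these bets.
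\end{proof}

\subsection{Limiting cases and lower bounds}\label{sec:lower}
We call $\cH_2$ \emph{undetectable} if, for all $\alpha\in(0,1)$, $\delta>0$ and every level-$\alpha$ test $\tau$, some law satisfying $\cH_2$ has $\PP(\tau<\infty)\le\alpha+\delta$. The test may be randomized and may depend on $(m_n)$ and $(v_n)$.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and let Assumption~\ref{ass} hold. If $\Sigma<\infty$, then $\cH_2$ is undetectable. This remains true if one only allows the natural filtration, and laws with $\PP(G_n)=1$ for all large $n$.
\end{theorem}

Above the boundary, the next result limits the speed of any procedure.

\begin{proposition}\label{prop:lower}
Consider \eqref{eq:poly} with $2b<a<b+1/2$, in any dimension. There is a law satisfying $\cH_2$ under which the following hold.
\begin{enumerate}
\item Every test supermartingale $\widetilde W$ computed from the observations has $\limsup_n n^{-s}\log\widetilde W_n\le\Lambda$ a.s.
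\item Every family $(\tilde\tau_\alpha)$ of level-$\alpha$ tests has $\liminf_{\alpha\to0}\E[\tilde\tau_\alpha]/N_\alpha\ge1$.
\end{enumerate}
\end{proposition}

\subsection{General power guarantees}\label{sec:general}
Define
\begin{gather*}
I_n=\max_{0\le\epsilon\le1/2}\{\epsilon\mb_n-4\epsilon^2\vb_n\},\qquad
\ell_n=2\log\log_2(4+4\vb_n)+4,\\
J_{k,n}=\log\mb_n-2\sum_{t=k+1}^n\frac{\Delta\vb_t}{\mb_t^2}.
\end{gather*}

\begin{theorem}\label{thm:power}
The following assertions hold in every dimension, under every law, and for every $x>0$.
\begin{enumerate}
\item For all $n\ge1$,
\[
\PP\big(G_n\cap\{\log W_n<I_n-\ell_n-2x\}\big)\le3e^{-x}.
\]
Hence, under $\cH_2$, \eqref{eq:aleph} holds with $u_n=I_n-\ell_n-2\log(3n^2)$ and $\varrho'\le\varrho+\pi^2/6$.
\item Let $(\mb_n)$ and $(\vb_n)$ be nondecreasing, and let $k\ge0$ be such that $\mb_t^2\ge2\vee\vb_t$ for all $t>k$. With probability at least $1-2e^{-x}$,
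\[
\log W_n\ge J_{k,n}-\tfrac76\log(k+2)-11-2x
\]
simultaneously for all $n>k$ such that $G_{k+1},\dots,G_n$ occur.
\end{enumerate}
\end{theorem}

In the second assertion, the terms subtracted from $J_{k,n}$ do not grow with $n$. Together with Theorem~\ref{thm:lower}, this gives our main result.

\begin{theorem}[Exact detection boundary]\label{thm:main}
Let $2\le d\le\infty$, let $\alpha\in(0,1)$ and let Assumption~\ref{ass} hold. A level-$\alpha$ test of power one against $\cH_2$ exists if and only if
\[
\sum_{n\ge1}\Big(\frac{nm_n^2}{v_n}-4\Big)_+\frac{\Delta\vb_n}{\vb_n}=\infty .
\]
In that case $\tau_\alpha$ is such a test. More precisely, under $\cH_2$ there is an a.s.\ finite random variable $C$ such that, for all $n$,
\begin{equation}\label{eq:growth}
\log W_n\ge\frac12\sum_{t\le n}\Big(1-\frac4{R_t}\Big)_+\frac{\Delta\vb_t}{\vb_t}-C,
\end{equation}
and the right-hand side tends to infinity. Otherwise $\cH_2$ is undetectable.
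\end{theorem}

The proof of \eqref{eq:growth} is valid for $d=1$ too, and uses only $W^{\rm R}$. The boundary is thus attained by the single bet \eqref{eq:rational}, which costs $O(d)$ operations per step.

\subsection{Explicit power bounds}\label{sec:explicit}
\begin{corollary}\label{cor}
Assume $\cH_2$, with sequences of the form \eqref{eq:poly} in the first three assertions.
\begin{enumerate}
\item If $2b<a<b+1/2$, then
\[
\liminf_{n\to\infty}\frac{\log W_n}{n^s}\ge\Lambda\quad\text{a.s.},\qquad\qquad
\limsup_{\alpha\to0}\frac{\E[\tau_\alpha]}{N_\alpha}\le1 .
\]
\item If $a=b+1/2$ and $m>2\sqrt v$, then
\[
\liminf_{n\to\infty}\frac{\log W_n}{\log n}\ge(1-2b)\Big(\frac12-\frac{2v}{m^2}\Big)>0\quad\text{a.s.}
\]
If moreover $m\ge66\sqrt{v/(1-2b)}$ and $\PP(G_n)=1$ for all large $n$, then $\E[\tau_\alpha]<\infty$.
\item If $a=b=0$ and $m\le1$, then, with $N=(16v/m^2)\vee(4/m)$,
\[
\E[\tau_\alpha]\le\varrho+O\big(N(\log(1/\alpha)+\log\log N)\big).
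\]
\item If $(nv_n)$ is bounded and $nm_n\to\infty$, then $W_n\to\infty$ a.s.
\end{enumerate}
\end{corollary}

\subsubsection*{Comparison of the bounds}
Both constants in Assertion~1 are optimal, by Proposition~\ref{prop:lower}. In this range \cite{DW} obtain the growth constant $m^2/(16v)$ for their Capital martingales. The ratio of $\Lambda$ to that constant exceeds $8$, and tends to infinity as $a\uparrow b+1/2$.

The rate in Assertion~2 is out of reach of the bounds in \cite{DW}, and of those derived from the law of the iterated logarithm. For $d\ge2$ the condition $m>2\sqrt v$ is necessary, and $m=2\sqrt v$ is undetectable. On a finer scale, take $v_n=1$ and $nm_n^2=4+(\log n)^{-\beta}$ for large $n$, with $\beta>0$. Then power one is possible exactly when $\beta\le1$.

The order in Assertion~3, like that in the first part of Theorem~\ref{thm:power}, is what one expects from \cite{MR}, and we do not claim it as new. It shows that the same martingale loses nothing in order at constant alternatives. Assertion~4 closes the gap between the rate $\log(n)/n$ that suffices in \cite{DW} and the limiting rate $1/n$ of their Proposition~2.5.

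\section{Extensions}\label{sec:ext}
\subsection{Extension to dimension one}
On the line, a large cumulated drift cannot change direction without becoming small first. The constant $4$ then disappears.

\begin{proposition}\label{prop:one}
Let $d=1$ and let Assumption~\ref{ass} hold. If $\sum_nR_n\Delta\vb_n/\vb_n=\infty$, then some Capital test martingale, depending on $(m_n)$ and $(v_n)$, tends to infinity a.s.\ under $\cH_2$. Otherwise $\cH_2$ is undetectable.
\end{proposition}

For $v_n=1$ the criterion is $\sum_nm_n^2=\infty$ on the line, and $\sum_n(m_n^2-4/n)_+=\infty$ in every higher dimension.

\subsection{Extension to the supremum norm}
The alternative $\cH_{2,\infty}$ of \cite{DW} is defined as $\cH_2$, with the supremum norm in $G_n$ and in $V_n$. Let $W^{(i)}$ be the process \eqref{eq:W} built from the $i$th coordinate, and let $\overline W=d^{-1}\sum_iW^{(i)}$.

\begin{proposition}\label{prop:sup}
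Under $\cH_{2,\infty}$, with $u_n$ as in Theorem~\ref{thm:power},
\[
\sum_n\PP(\log\overline W_n<u_n-3\log d)\le\varrho+\pi^2/6 .
\]
\end{proposition}

One may always assume $v_n\le1$. Then $u_n-3\log d$ is at least the Online Newton Step bound \eqref{eq:DW} for all $n$ and $d$. The term of order $d\log n$ there is replaced by one of order $\log d+\log\log n$.

\section{Conclusion}
For the Euclidean alternatives of \cite{DW} with regular rates, we have determined exactly when sequential detection is possible. In dimension at least two the boundary is $m_n=2\sqrt{v_n/n}$, and a single dimension-free betting strategy attains it.

Some questions remain open. The constant $66$ in Corollary~\ref{cor} is crude, and we do not know the exact threshold for a finite expected rejection time. We have not found the critical constant for the supremum norm. Finally, our results show that fast rates and dimension-free guarantees are compatible, but they do not analyse the particular two-step strategy studied in \cite{SR,DW}.

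\appendix
\section{Proofs of Section~\ref{sec:main}}
\subsection{Preliminary results}
We often use that $\sum_{k<t\le n}\Delta Q_t/Q_t\le\log(Q_n/Q_k)$, and that $\log(1+u)\ge u-u^2/(2(1-\lambda))$ for $u\ge-\lambda$ and $0\le\lambda<1$.

\begin{lemma}\label{lem:conc}
Let $(\zeta_t)$ be adapted and $(c_t)$ deterministic, both with values in $[0,1]$. Each of the following holds for all $n$ with probability at least $1-e^{-x}$:
\[
\text{\rm(a)}\ \ \sum_{t\le n}c_t\zeta_t\le\sum_{t\le n}(c_t+c_t^2)\E_{t-1}\zeta_t+x,\qquad
\text{\rm(b)}\ \ \sum_{t\le n}\E_{t-1}\zeta_t\le2\sum_{t\le n}\zeta_t+2x .
\]
Moreover, for fixed $n$ and $\epsilon\in[0,1/2]$,
\[
\text{\rm(c)}\ \ \PP\big(V_n\le\vb_n,\ \epsilon\norm{M_n}>\epsilon^2\vb_n+x\big)\le2e^{-x}.
\]
\end{lemma}
\begin{proof}
Convexity gives $\E_{t-1}e^{c_t\zeta_t}\le\exp((c_t+c_t^2)\E_{t-1}\zeta_t)$ and $\E_{t-1}e^{-\zeta_t}\le\exp(-\E_{t-1}\zeta_t/2)$. Ville's inequality yields (a) and (b).

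Theorem~3.1 of \cite{Pi} states that a Hilbert-valued martingale $f$, with $f_0=0$ and bounded increments, satisfies for $\epsilon>0$
\[
\PP\big(\sup_n\norm{f_n}\ge r\big)\le2\exp\Big(-\epsilon r+\Big\|\sum_t\E_{t-1}\big(e^{\epsilon\norm{\Delta f_t}}-1-\epsilon\norm{\Delta f_t}\big)\Big\|_{L^\infty}\Big).
\]
Apply it to $\Delta f_t=\Delta M_t\mathbf 1\{t\le n,\,V_t\le\vb_n\}$; the indicator is predictable. We have $\epsilon\norm{\Delta M_t}\le1$, $e^u-1-u\le u^2$ on $[0,1]$, and $\E_{t-1}\norm{\Delta M_t}^2\le\Delta V_t$. This gives (c).
\end{proof}

\begin{lemma}\label{lem:cond}
Under Assumption~\ref{ass}, let $n_j=\min\{n:\vb_n\ge2^j\}$. For a nonnegative monotone sequence $(f_n)$, the series $\sum_nf_n\Delta\vb_n/\vb_n$ converges if and only if $\sum_jf_{n_j}$ does.
\end{lemma}
\begin{proof}
Since $2^j\le\vb_{n_j}<2^j+1$, the sum of $\Delta\vb_n/\vb_n$ over $n_j<n\le n_{j+1}$ lies in $[1/4,1]$ for every $j\ge1$.
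\end{proof}

The next lemma produces the critical constant.

\begin{lemma}\label{lem:rational}
Under any law there is a positive supermartingale $W'$ with $W'_0=1$ and the following property. For all $0\le k<n$ such that $A_{k+1},\dots,A_n$ are nonzero,
\[
\log W_n^{\rm R}+\log W'_n\ge\log\norm{A_n}-2\sum_{t=k+1}^n\frac{\norm{X_t}^2}{\norm{A_t}^2}-\frac76\log(k+2)-2 .
\]
\end{lemma}
\begin{proof}
Take $q=2$ and put $Z_t=3Q_t+\norm{S_t}^2$ and $Z'_t=3Q_t+\norm{M_t}^2$. Expanding $\norm{S_t}^2$ gives the first identity below, and the second is a definition:
\[
W_n^{\rm R}=\prod_{t\le n}\frac{Z_t-4\norm{X_t}^2}{Z_{t-1}},\qquad
W'_n:=\prod_{t\le n}\frac{Z'_t-4\norm{X_t}^2}{Z'_{t-1}} .
\]
We have
\[
Z'_t-4\norm{X_t}^2=Z'_{t-1}+2\ps{M_{t-1}}{\Delta M_t}+\norm{\Delta M_t}^2-\norm{X_t}^2 .
\]
The left-hand side is positive, and its conditional expectation is at most $Z'_{t-1}$. So $W'$ is a positive supermartingale.

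Write $W^{\rm R}_n=(Z_n/6)\prod_{t\le n}(1-4\Delta Q_t/Z_t)$, and likewise for $W'_n$. Both $4\Delta Q_t/Z_t$ and $4\Delta Q_t/Z'_t$ are at most $\frac43\Delta Q_t/Q_t\le\frac49$. The squares of these bounds sum to at most $\frac{16}9\sum_t\Delta Q_t/Q_t^2\le\frac89$. Hence
\begin{equation}\label{eq:sum}
\log W_n^{\rm R}+\log W'_n\ge\log\frac{Z_nZ'_n}{36}-4\sum_{t\le n}\Delta Q_t\Big(\frac1{Z_t}+\frac1{Z'_t}\Big)-2 .
\end{equation}

For $y,z\ge0$ with $w=y+z>0$, we claim that
\begin{equation}\label{eq:elem}
(3+y^2)(3+z^2)\ge7w,\qquad\quad
\frac1{3+y^2}+\frac1{3+z^2}\le p:=\frac38+\frac1{2w^2}.
\end{equation}
The product is at least $9+3w^2/2\ge7w$. With $r=3-yz$, the sum of the two fractions equals $(w^2+2r)/(3w^2+r^2)$. Minimizing over $r$ gives
\[
p(3w^2+r^2)-w^2-2r\ge(3p-1)w^2-\frac1p=\frac{3(w^2-4)^2}{64pw^2}\ge0,
\]
which proves the claim.

Apply \eqref{eq:elem} with $y=\norm{S_t}/\sqrt{Q_t}$ and $z=\norm{M_t}/\sqrt{Q_t}$, so that $w\ge\norm{A_t}/\sqrt{Q_t}$. We obtain
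\[
Z_nZ'_n\ge7Q_n^{3/2}\norm{A_n},\qquad
\frac1{Z_t}+\frac1{Z'_t}\le\frac3{8Q_t}+\frac1{2\norm{A_t}^2}\quad(k<t\le n).
\]
For $t\le k$ use $1/Z_t+1/Z'_t\le2/(3Q_t)$. The right-hand side of \eqref{eq:sum} is then at least
\[
\log\frac{7\norm{A_n}}{36}+\frac32\log Q_n-\frac83\log\frac{Q_k}2-\frac32\log\frac{Q_n}{Q_k}-2\sum_{t=k+1}^n\frac{\norm{X_t}^2}{\norm{A_t}^2}-2 .
\]
The terms in $\log Q_n$ cancel. We conclude with $Q_k\le k+2$ and $\log(7/36)+\frac83\log2>0$.
\end{proof}

We turn to the fractional bets. Fix $(\lambda,\kappa,q)$ and put
\[
\eta=1-\frac\kappa{1-\lambda}\in[0,1),\qquad L_n=\log\frac{Q_n}q,\qquad \varphi(y,z)=\lambda\wedge\frac{\kappa\norm y}z .
\]
For a vector $y$ and $z>0$, let
\[
\Phi(y,z):=\max_{\norm g\le\lambda}\Big\{\ps gy-\frac z{2\kappa}\norm g^2\Big\}=\frac1{2\kappa}\int_z^\infty\varphi(y,z')^2\,dz' .
\]
The maximizer is $\Pi_\lambda(\kappa y/z)$, whose norm is $\varphi(y,z)$. Both expressions equal $\kappa\norm y^2/(2z)$ if $\kappa\norm y\le\lambda z$, and $\lambda\norm y-\lambda^2z/(2\kappa)$ otherwise. For a sequence $Y$ with $Y_0=0$, define
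\[
H_n(Y)=\sum_{t\le n}\Delta Q_t\,\varphi(Y_{t-1},Q_{t-1})^2,\qquad
\cE_n(Y)=\Phi(Y_n,Q_n)+\frac\eta{2\kappa}H_n(Y).
\]

\begin{lemma}\label{lem:frac}
On every path, $\log W_n^{\rm F}\ge\cE_n(S)-2\kappa L_n$. Moreover, with probability at least $1-3e^{-x}$, for all $n$ and all $\delta\in(0,1)$,
\begin{equation}\label{eq:frac}
\log W_n^{\rm F}\ge(1-\delta)\cE_n(A)-\frac{24}\delta(x+L_n).
\end{equation}
\end{lemma}
\begin{proof}
Let $g_t=\Pi_\lambda(\kappa Y_{t-1}/Q_{t-1})$. Expand the quadratic defining $\Phi(Y_t,Q_t)$ around $g_t$, and use the first-order optimality of $g_t$ for $\Phi(Y_{t-1},Q_{t-1})$. For $\norm g\le\lambda$ this gives
\begin{align*}
\ps g{Y_t}-\frac{Q_t}{2\kappa}\norm g^2\le{}&\Phi(Y_{t-1},Q_{t-1})+\ps{g_t}{\Delta Y_t}-\frac{\Delta Q_t}{2\kappa}\norm{g_t}^2\\
&+\ps{g-g_t}{\Delta Y_t-\Delta Q_t\,g_t/\kappa}-\frac{Q_t}{2\kappa}\norm{g-g_t}^2 .
\end{align*}
Since $\lambda\le\kappa$, we have $\norm{\Delta Q_t\,g_t/\kappa}\le\norm{X_t}$. So the last line is at most $\kappa(\norm{\Delta Y_t}+\norm{X_t})^2/(2Q_t)$. Summing over $t$,
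\begin{equation}\label{eq:path}
\Phi(Y_n,Q_n)+\frac{H_n(Y)}{2\kappa}\le\sum_{t\le n}\ps{g_t}{\Delta Y_t}+\kappa\sum_{t\le n}\frac{\norm{\Delta Y_t}^2+\norm{X_t}^2}{Q_t}.
\end{equation}
For $Y=S$ the $g_t$ are the bets, and $\log W_n^{\rm F}\ge\sum_{t\le n}\ps{g_t}{X_t}-H_n(S)/(2(1-\lambda))$. The first claim follows.

Now take $Y=M$, and put $\zeta_t=\ps{g_t}{X_t}/4$. Since $e^{\zeta_t-\zeta_t^2}\le1+\zeta_t$, the process $\exp\sum_{t\le n}(\zeta_t-\E_{t-1}\zeta_t-\zeta_t^2)$ is a supermartingale. So with probability at least $1-e^{-x}$, for all $n$,
\[
\sum_{t\le n}\ps{g_t}{\Delta M_t}\le\tfrac14H_n(M)+4x .
\]
Apply Lemma~\ref{lem:conc}(a) to $\norm{\Delta M_t}^2/(4Q_{t-1})$ with $c_t=1$, and (b) to $\Delta Q_t/Q_{t-1}$. As $Q_t\le2Q_{t-1}$, with probability at least $1-2e^{-x}$, for all $n$,
\[
\sum_{t\le n}\frac{\norm{\Delta M_t}^2}{Q_{t-1}}\le2\sum_{t\le n}\frac{\Delta V_t}{Q_{t-1}}+4x\le8L_n+8x .
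\]
Insert both bounds in \eqref{eq:path}. The term $H_n(M)/4$ is at most half of the left-hand side, so $\cE_n(M)\le24x+18L_n$.

Finally $\varphi(A_t,z)\le\varphi(S_t,z)+\varphi(M_t,z)$, whence $\varphi(S_t,z)^2\ge(1-\delta)\varphi(A_t,z)^2-\varphi(M_t,z)^2/\delta$. Thus $\cE_n(S)\ge(1-\delta)\cE_n(A)-\cE_n(M)/\delta$, and \eqref{eq:frac} follows.
\end{proof}

\subsection{Proofs of Section~\ref{sec:lower}}
We call the set of integers in $[2^j,2^{j+1})$ \emph{block} $j$.

\begin{lemma}\label{lem:hide}
Let $(\varepsilon_j)_{j\ge0}$ be nonnegative, nonincreasing and summable, and let $\delta>0$. There exist a null law $P_0$ and laws $P_\vartheta$, indexed by a random seed $\vartheta$, on sequences of unit vectors of $\mathbb R^2$, and an integer $t_1$, with the following properties.
\begin{enumerate}
\item Under each $P_\vartheta$, in the natural filtration, $\norm{A_t}^2\ge(4+\varepsilon_j)(t+1)$ for all $j$ and all $t\ge t_1$ in block $j$.
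\item The mixture $\E[P_\vartheta]$ is within $\delta$ of $P_0$ in total variation.
\end{enumerate}
\end{lemma}
\begin{proof}
Identify $\mathbb R^2$ with $\mathbb C$. For $t$ in block $j$ put $f_t=\sqrt{(4+\varepsilon_j)(t+1)}$.

\emph{Step 1: a target with deterministic modulus.}
Let $\varepsilon'_j=\varepsilon_j+j^{-2}$ and take $j_0\ge2$ with $\varepsilon'_{j_0}\le1/2$. For $j\ge j_0$, call the last $\lceil2^j\varepsilon'_{j+1}\rceil$ times of block $j$ \emph{radial}. All other times are \emph{tangential}. Define $\rho_t>0$ by
\[
\rho_t^2=4(t+1)+4\,\#\{\text{radial times}\le t\}.
\]
At radial times let $h_t=\rho_t-\rho_{t-1}$, so that $0<h_t\le2/\sqrt t\le1$.

Given signs $\xi_t\in\{-1,1\}$, set $Y_0=2$, $e_t=Y_{t-1}/|Y_{t-1}|$, and
\begin{align*}
X_t&=ie_t\xi_t,& Y_t&=Y_{t-1}+2X_t&&\text{at tangential times},\\
X_t&=e_t\xi_t,& Y_t&=Y_{t-1}+h_te_t&&\text{at radial times}.
\end{align*}
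By induction $|Y_t|=\rho_t$, and $(X_t)$ and $(\xi_t)$ generate the same filtration. For $t$ in block $j>j_0$, counting the radial times of block $j-1$ gives $\rho_t^2\ge(4+\varepsilon'_j)(t+1)$. Therefore
\begin{equation}\label{eq:margin}
|Y_t|\ge f_t+2^{j/2}/(5j^2).
\end{equation}

Let $P_0$ be the law of $X$ when the signs are independent and fair. It satisfies $\cH_0$. Let $P_1$ be the law of $X$ when the signs are independent, fair at tangential times, and of mean $h_t$ at radial times. Then
\[
\mathrm{KL}(P_1\|P_0)\le\sum_{t\text{ radial}}h_t^2\le4\sum_{j\ge j_0}(\varepsilon'_{j+1}+2^{-j}).
\]
By Pinsker's inequality we can fix $j_0$ so that $P_1$ is within $\delta/2$ of $P_0$.

\emph{Step 2: writing $P_1$ as a mixture.}
Radial signs are drawn independently, as under $P_1$. The tangential signs of block $j$ are generated with an auxiliary chain $U$ on $\{-K,\dots,K\}$, where $K=\lceil2^{j/5}\rceil$. Each block has its own chain, started from an independent uniform state. Let $(\omega_t)$ be independent fair signs. At a tangential time $t$ put
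\[
\beta_t=\mathbf 1\{U_{t-1}=K\}-\mathbf 1\{U_{t-1}=-K\}.
\]
If $\beta_t=0$, draw a fresh fair sign $\xi_t$. Otherwise set $\xi_t=\beta_t$. Then update
\begin{equation}\label{eq:U}
U_t=U_{t-1}-\xi_t+\beta_t(1+\omega_t)/2 .
\end{equation}
From each state, the pair $(\xi_t,U_t)$ has two equally likely values:
\begin{itemize}
\item $(1,u-1)$ and $(-1,u+1)$ from an interior state $u$;
\item $(1,K-1)$ and $(1,K)$ from $K$;
\item $(-1,1-K)$ and $(-1,-K)$ from $-K$.
\end{itemize}
These values list $\{-1,1\}\times\{-K,\dots,K\}$ exactly once. So if $U_{t-1}$ is uniform and independent of $(\xi_r)_{r<t}$, then $(\xi_t,U_t)$ is uniform and independent of $(\xi_r)_{r<t}$. By induction, $X$ has law $P_1$ and every $U_t$ is uniform.

Let the seed $\vartheta$ consist of all initial states and all $\omega_t$. Given $\vartheta$, the variable $\beta_t$ is a function of the past observations. In the natural filtration of the law of $X$ given $\vartheta$, we therefore have $\Delta A_t=ie_t\beta_t$ at tangential times and $\Delta A_t=h_te_t$ at radial times.

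\emph{Step 3: the drift follows the target.}
We work under the joint law of $\vartheta$ and $X$, and all constants in $O(\cdot)$ are absolute. The difference $A_t-Y_t$ does not move at radial times. At a tangential time of block $j$, \eqref{eq:U} gives
\[
\Delta(A_t-Y_t)=ie_t(\beta_t-2\xi_t)=ie_t(2\Delta U_t-\beta_t\omega_t).
\]
Put $w_t=e_t/\rho_t$. Since $e_{t+1}=e_t(\rho_{t-1}+2i\xi_t)/\rho_t$, we have
\[
e_{t+1}-e_t=2iw_t\xi_t+O(2^{-j}),\qquad |w_t|\le2^{-j/2},\qquad |w_{t+1}-w_t|=O(2^{-j}).
\]
Let $D_t=\xi_tU_t+U_t^2-U_{t-1}^2$. The list in Step~2 shows that $D_t=-U_{t-1}\xi_t$ if $\beta_t=0$, and $D_t=K\omega_t$ otherwise. Using $e_t\Delta U_t=(e_{t+1}U_t-e_tU_{t-1})-(e_{t+1}-e_t)U_t$, we obtain
\begin{align*}
\Delta(A_t-Y_t)={}&2i(e_{t+1}U_t-e_tU_{t-1})-4w_t(U_t^2-U_{t-1}^2)\\
&+\big(4w_tD_t-ie_t\beta_t\omega_t\big)+O(K2^{-j}).
\end{align*}

Sum this over an initial segment of the tangential times of the block. The first term telescopes and contributes $O(K)$, and the last term also contributes $O(K)$. By summation by parts, the second contributes $O(K^2)$.

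The third term is a martingale difference for the filtration generated by the initial states and $(\xi_r,\omega_r)_{r\le t}$. Since $|D_t|\le K$ and $\E\beta_t^2=2/(2K+1)$, its second moments sum over the block to $O(K^2+2^j/K)$. By Doob's inequality, the largest displacement of $A-Y$ within block $j$ has expectation
\[
O\big(K^2+\sqrt{2^j/K}\big)=O(2^{2j/5}).
\]
Adding the blocks gives $\E\max_{t<2^{j+1}}|A_t-Y_t|=O(2^{2j/5})$. Now use \eqref{eq:margin}, Markov's inequality, $\sum_jj^22^{-j/10}<\infty$ and the Borel--Cantelli lemma. It follows that, almost surely, $|A_t|\ge f_t+2$ for all large $t$.

\emph{Step 4: enforcing the constraint on every path.}
Choose $t_0\ge21\vee2^{j_0}$ so that
\[
\sigma=\inf\{t\ge t_0:|A_t|<f_t+2\}
\]
is finite with probability at most $\delta/2$. For fixed $\vartheta$, $\sigma$ is a stopping time of the observations. After time $\sigma$, replace every observation by $A_\sigma/|A_\sigma|$, or by $1$ if $A_\sigma=0$. Let $P_\vartheta$ be the resulting law. Its mixture is within $\delta/2$ of $P_1$, which gives Property~2.

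Under $P_\vartheta$, the modulus $|A_t|$ increases by one at each step after $\sigma$. For $t\ge t_0$ we have $f_{t+1}\le f_t+1$ and $f_t\le\sqrt{5(t+1)}\le t/2$. If $t_0<\sigma<\infty$, then $|A_\sigma|\ge f_{\sigma-1}+1\ge f_\sigma$, so $|A_t|\ge f_t$ for all $t\ge t_0$. The same holds if $\sigma=\infty$. If $\sigma=t_0$, then $|A_t|\ge t-t_0\ge f_t$ for $t\ge2t_0$. Property~1 thus holds with $t_1=2t_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:cond}, $\varepsilon_j=(R_{n_j}-4)_+$ is summable. The monotone sequence $(R_n-4)_+$ must then be nonincreasing. Take the laws of Lemma~\ref{lem:hide}, in a plane of $\mathbb R^d$.

Let $k_n=\lfloor\vb_n\rfloor$, whose increments are $0$ or $1$. Define $\widetilde X_n=X_{k_n}$ if $k_n>k_{n-1}$, and $\widetilde X_n=0$ otherwise. This time change preserves $\cH_0$ and does not increase total variation. Under $P_\vartheta$ we have $\widetilde V_n=k_n\le\vb_n$. If $k_n\ge t_1$ lies in block $j$, then $n\ge n_j$, and
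\[
\norm{\widetilde A_n}^2\ge(4+\varepsilon_j)(k_n+1)\ge R_n\vb_n=\mb_n^2 .
\]
So $G_n$ holds surely for large $n$. A level-$\alpha$ test rejects with probability at most $\alpha+\delta$ under the mixture, and hence under at least one $P_\vartheta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Work on one axis. Let $X_t=\sigma_t\xi_t$, where $\sigma_t^2=\Delta\vb_t\le1$ and the $\xi_t$ are independent signs with means
\[
h_t=\frac12\wedge\frac{\Delta\mb_t+1/t}{\sigma_t}\sim\frac{m(1-a)}{\sqrt{v(1-2b)}}\,t^{b-a}\longrightarrow0 .
\]
Then $V_n=\vb_n$ and $A_n\ge\mb_n+\log n-O(1)$, so $\cH_2$ holds.

The likelihood ratio with respect to fair signs is $\mathcal L_n=\prod_{t\le n}(1+h_t\xi_t)$. Its log-increments have mean $(1+o(1))h_t^2/2$ and variance $O(h_t^2)$, and $\sum_{t\le n}h_t^2\sim2\Lambda n^s$. Kolmogorov's strong law gives $n^{-s}\log\mathcal L_n\to\Lambda$ a.s. Under our law $\widetilde W_n/\mathcal L_n$ is a nonnegative supermartingale, hence a.s.\ bounded. This proves Assertion~1.

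For Assertion~2, fix $\delta\in(0,1/2)$ and let $n=\lfloor(1-2\delta)^{1/s}N_\alpha\rfloor$. A change of measure gives
\[
\PP(\tilde\tau_\alpha\le n)\le\PP(\mathcal L_n>\alpha^{\delta-1})+\alpha^\delta,
\]
which tends to $0$ as $\alpha\to0$. Let $\delta\to0$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:general}}
\begin{proof}[Proof of Theorem~\ref{thm:power}]
\emph{Assertion 1.} Take $\lambda=\kappa=1/2$, and let $q=2^j$ be the largest power of two not exceeding $1\vee\vb_n$. Then $\vb_n/2\le q\le1+\vb_n$. The weight of this component in \eqref{eq:W} is at least $1/(4\log_2^2(4+4\vb_n))$.

Let $\epsilon$ attain $I_n$. Use Lemma~\ref{lem:conc}(a) with $c_t=1/2$, and Lemma~\ref{lem:conc}(c). On $G_n$, outside an event of probability at most $3e^{-x}$,
\[
Q_n\le q+\tfrac32\vb_n+2x,\qquad \epsilon\norm{S_n}\ge\epsilon\mb_n-\epsilon^2\vb_n-x .
\]
In particular $L_n\le\log(4+2x)\le\log4+x/2$. The first claim of Lemma~\ref{lem:frac} gives
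\[
\log W_n^{\rm F}\ge\epsilon\norm{S_n}-\epsilon^2Q_n-L_n\ge I_n-2x-\tfrac14-\log4 .
\]
Add the logarithm of the weight and use $\frac14+2\log4<4$. The statement on $u_n$ follows with $x=\log(3n^2)$.

\emph{Assertion 2.} Let $c_t=2/\mb_t^2\le1$ for $t>k$, and $c_t=0$ otherwise. Put $c'_t=c_t+c_t^2$. Use Ville's inequality for $W'$, and Lemma~\ref{lem:conc}(a). With probability at least $1-2e^{-x}$, for all $n$,
\[
\log W'_n\le x,\qquad\sum_{t=k+1}^nc_t\norm{X_t}^2\le\sum_{t=k+1}^nc'_t\Delta V_t+x .
\]
Suppose that $G_{k+1},\dots,G_n$ occur. The sequence $(c'_t)_{t>k}$ is nonincreasing, and $V_t\le\vb_t$ for $k<t\le n$. Summation by parts therefore gives
\[
\sum_{t=k+1}^nc'_t(\Delta V_t-\Delta\vb_t)\le c'_{k+1}\vb_k\le4 .
\]
Also $\sum_{t>k}c_t^2\Delta\vb_t\le4\int_0^\infty(z\vee2)^{-2}dz=4$. Hence
\[
2\sum_{t=k+1}^n\frac{\norm{X_t}^2}{\norm{A_t}^2}\le2\sum_{t=k+1}^n\frac{\Delta\vb_t}{\mb_t^2}+8+x .
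\]
We conclude with Lemma~\ref{lem:rational} and $W_n\ge W_n^{\rm R}/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $\Sigma<\infty$ is Theorem~\ref{thm:lower}. Let $\Sigma=\infty$. By monotonicity $R_t>4$ for large $t$, so Theorem~\ref{thm:power}(2) applies to every large $k$. By the Borel--Cantelli lemma, almost surely $G_t$ holds for all large $t$. Let $x\to\infty$ for each $k$. We find that almost surely, for some large $k$, the sequence $(\log W_n-J_{k,n})_{n>k}$ is bounded below.

Since
\[
\log\mb_n\ge\frac12\log\vb_n\ge\frac12\log\vb_k+\frac12\sum_{t=k+1}^n\frac{\Delta\vb_t}{\vb_t},
\]
we have $J_{k,n}\ge\frac12\log\vb_k+\frac12\sum_{t=k+1}^n(1-4/R_t)\Delta\vb_t/\vb_t$. This proves \eqref{eq:growth}.

It remains to check that the sum in \eqref{eq:growth} diverges. If $(R_t)$ is bounded, this follows from $\Sigma=\infty$. Otherwise $R_t\to\infty$, and it follows from $\sum_t\Delta\vb_t/\vb_t=\infty$.
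\end{proof}

\subsection{Proofs of Section~\ref{sec:explicit}}
\begin{proof}[Proof of Corollary~\ref{cor}]
\emph{A bound common to Assertions 1 and 2.} Here $\mb_t=c\,\vb_t^{\,\theta}$, with $\theta=(1-a)/(1-2b)\in[1/2,1)$ and $c=mv^{-\theta}$. Fix a pair $(\lambda,\kappa)$ occurring in \eqref{eq:W}, take $q=1$, and let $x=2\log n$. Let $F_n$ be the event on which \eqref{eq:frac} holds and $Q_t\le1+(1+\lambda)V_t+x/\lambda$ for all $t$. Lemmas~\ref{lem:frac} and~\ref{lem:conc}(a) give $\PP(F_n^c)\le4/n^2$. Put
\[
\psi(z)=c\Big(\frac{(z-2-x/\lambda)_+}{1+\lambda}\Big)^\theta,\qquad T_n=2+x/\lambda+(1+\lambda)\vb_n .
\]

Fix $k\ge1$ and work on $F_n\cap G_k\cap\dots\cap G_n$. There $\norm{A_t}\ge\psi(Q_t+1)\ge\psi(Q_{t+1})$ for $k\le t<n$. Also $\norm{A_n}\ge\psi(T_n)$ and $T_n\ge Q_n$. As $\eta\le1$, it follows that
\[
2\kappa\,\cE_n(A)\ge\eta\int_{Q_k}^{T_n}\Big(\lambda\wedge\frac{\kappa\psi(z)}z\Big)^2dz+\int_{T_n}^\infty\Big(\lambda\wedge\frac{\kappa\psi(T_n)}z\Big)^2dz .
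\]
For large $n$ we have $Q_k\le k+1\le\log^2n\le T_n$. Uniformly in $z\ge\log^2n$, we have $\psi(z)=(1-o(1))c(z/(1+\lambda))^\theta$ and $\kappa\psi(z)/z\le\lambda$. Since $L_n\le\log(n+1)$, \eqref{eq:frac} yields
\begin{equation}\label{eq:common}
\log W_n\ge\frac{(1-\delta-o(1))\kappa c^2}{2(1+\lambda)^{2\theta}}\Big(\eta\int_{\log^2n}^{T_n}z^{2\theta-2}dz+T_n^{2\theta-1}\Big)-\frac{72+o(1)}\delta\log n,
\end{equation}
where the $o(1)$ terms are deterministic.

\emph{Assertion 1.} Now $\theta>1/2$, $T_n\sim(1+\lambda)\vb_n$ and $c^2\vb_n^{\,2\theta-1}=(m^2/v)n^s$. Apply \eqref{eq:common} and the Borel--Cantelli lemma, then let $\delta\to0$. Almost surely,
\[
\liminf_n\frac{\log W_n}{n^s}\ge\frac\kappa{2(1+\lambda)}\Big(1+\frac\eta{2\theta-1}\Big)\frac{m^2}v .
\]
Let $\lambda\to0$ and $\kappa\to\theta$ along the dyadic grid, so that $\eta\to1-\theta$. The right-hand side tends to $\frac{\theta^2}{2(2\theta-1)}\frac{m^2}v=\Lambda$.

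For the expectation, fix $\delta>0$ and let $n_\alpha=\lceil(1+\delta)N_\alpha\rceil$. The growth rate just proved gives $\PP(\tau_\alpha>n_\alpha)\to0$ as $\alpha\to0$. The sequence $u_n$ of Theorem~\ref{thm:power} satisfies $u_n\sim m^2n^s/(16v)$. So there is a constant $K$ such that, for small $\alpha$, $u_n\ge\log(1/\alpha)$ whenever $n\ge KN_\alpha$. Summing $\PP(\tau_\alpha>n)$ over $n$ gives
\[
\E[\tau_\alpha]\le n_\alpha+KN_\alpha\PP(\tau_\alpha>n_\alpha)+\varrho+\pi^2/6=(1+\delta+o(1))N_\alpha .
\]

\emph{Assertion 2.} Here $R_n=m^2/v$ and $\sum_{t\le n}\Delta\vb_t/\vb_t\sim(1-2b)\log n$, so the growth rate follows from \eqref{eq:growth}. For the expectation, choose $k$ with $\PP(G_t)=1$ for all $t\ge k$. Use \eqref{eq:common} with $\theta=1/2$, $\lambda=\kappa=1/4$ and $\delta=1/2$, so that $\eta=2/3$. With probability at least $1-4/n^2$,
\[
\log W_n\ge\Big(\frac{(1-2b)m^2}{30v}-144-o(1)\Big)\log n .
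\]
As $66^2>30\cdot144$, the right-hand side tends to infinity, and \eqref{eq:aleph} applies.

\emph{Assertion 3.} We have $I_n\ge n/N$, so Theorem~\ref{thm:power}(1) gives
\[
\PP(\tau_\alpha>n)\le\PP(G_n^c)+1\wedge3\exp\big(-\tfrac12(n/N-\ell_n-\log(1/\alpha))\big).
\]
Use $\ell_n\le n/(2N)+O(\log\log N)$ and sum over $n$.

\emph{Assertion 4.} For $n\ge1$, replace $\vb_n$ by $\sup_t\vb_t$ and $\mb_n$ by $\inf_{t\ge n}\mb_t$. This only enlarges $G_n$. For large $k$, Theorem~\ref{thm:power}(2) applies with $J_{k,n}=\log\mb_n\to\infty$. We conclude as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Proofs of Section~\ref{sec:ext}}
\begin{proof}[Proof of Proposition~\ref{prop:one}]
Suppose that the series diverges, and let $c_j=2^{-j/2}\mb_{n_j}\ge\sqrt{R_{n_j}}$. By Lemma~\ref{lem:cond}, $\sum_jc_j^2=\infty$. In particular $\mb_n\to\infty$. Take $\chi_j$ proportional to $c_j/(1+\sum_{l\le j}c_l^2)$. By the Abel--Dini theorem, $\sum_j\chi_j^2<\infty$ and $\sum_j\chi_jc_j=\infty$. Scale $(\chi_j)$ so that
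\[
\gamma_t:=\sum_{j:\,n_j\ge t}\chi_j2^{-j/2}\le1/2\quad\text{for all }t,
\]
and consider the test martingale $\frac12\prod_{t\le n}(1+\gamma_tX_t)+\frac12\prod_{t\le n}(1-\gamma_tX_t)$.

Under $\cH_2$, almost surely $G_n$ holds for large $n$. Since $|\Delta A_n|\le1$ and $\mb_n\to\infty$, the sign of $A_n$ is eventually constant. By symmetry, consider the paths on which it is positive. There $A$ is bounded below, and Fatou's lemma gives
\[
\sum_{t\le n}\gamma_t\Delta A_t=\sum_j\chi_j2^{-j/2}A_{n\wedge n_j}\longrightarrow\infty .
\]
The bet $\gamma_t$ is constant for $n_{j-1}<t\le n_j$, and $V_{n_j}\le2^{j+1}$ for large $j$. By Young's convolution inequality,
\[
\sum_j2^j\gamma_{n_j}^2=\sum_j\Big(\sum_{l\ge j}\chi_l2^{-(l-j)/2}\Big)^2<\infty .
\]
Thus $\sum_t\gamma_t^2\Delta V_t<\infty$ a.s. It follows that, almost surely, $\sum_t\gamma_t\Delta M_t$ converges and $\sum_t\gamma_t^2X_t^2<\infty$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, the wealth tends to infinity.

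Suppose now that the series converges. Then $(R_n)$ is nonincreasing and $\varepsilon_j=R_{n_j}$ is summable. Take independent signs, with mean $2\sqrt{2^{-j}\varepsilon_{j+1}}$ in block $j\ge j_0$ and mean $0$ earlier. The divergence of their law from that of fair signs is at most $4\sum_{j>j_0}\varepsilon_j$, which is arbitrarily small for large $j_0$. For $t$ in block $j>j_0$, the previous block alone gives $A_t^2\ge2^{j+1}\varepsilon_j\ge\varepsilon_j(t+1)$. Pinsker's inequality and the time change in the proof of Theorem~\ref{thm:lower} finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sup}]
If $G_n$ holds for the supremum norm, then the scalar event $G_n$ holds for at least one coordinate. Apply Theorem~\ref{thm:power}(1) to each coordinate with $x=\log(3dn^2)$, take a union bound, and use $\overline W_n\ge d^{-1}\max_iW_n^{(i)}$.
\end{proof}

\end{document}
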